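# Reconstructing Series-Parallel Graphs via Generalized Distance Weisfeiler-Lehman

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Distance Weisfeiler-Lehman test (GD-WL) of Zhang et al. (2023) refines node colors using shortest path distance and resistance distance. It is known to recover the block cut trees of a graph, which say nothing about the interior of a block. We ask how far into the blocks it can see, and answer exactly in terms of treewidth. GD-WL distinguishes every series-parallel graph (treewidth at most two) from *all* non-isomorphic graphs, and its colors are precisely the automorphism orbits. Identification of this class was previously known for 2-FWL, which colors node pairs. The result is sharp. Shortest path distance alone fails on an outerplanar graph with ten nodes, and *no* structural distance makes the test succeed on all node-labeled graphs of treewidth three, or on all planar ones. The proof uses the Euclidean geometry of resistance to show that a stable coloring survives the series and parallel reductions of an electrical network.

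## 1 Introduction

The expressive power of graph neural networks (GNNs) is usually measured against the Weisfeiler-Lehman (WL) hierarchy. Message passing is bounded by 1-WL (Xu et al., 2019; Morris et al., 2019), which identifies all forests but confuses small graphs with two cycles. The next level, 2-FWL, identifies all graphs of treewidth two (Kiefer & Neuen, 2022) and even all planar graphs (García et al., 2026). It pays for this by storing a color for every pair of nodes.

Zhang et al. (2023) proposed GD-WL as a cheaper alternative. It keeps one color per node and lets each node see the colors of all others together with their distances. They proved that shortest path distance (SPD) and resistance distance (RD) together reveal cut vertices, cut edges and block cut trees. They also implemented the test as a Transformer, Graphormer-GD. These guarantees describe how the blocks of a graph are linked, but they do not separate one biconnected graph from another.

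In this paper, we ask: *for which graphs does GD-WL recover the entire graph?* The use of RD suggests a candidate. *Series-parallel graphs* are the networks that can be dismantled by the series and parallel laws for resistors (Duffin, 1965). They also matter in practice, since they include all outerplanar graphs, and about 94% of the molecules in the NCI database are outerplanar (Horváth et al., 2010).

There is an obvious obstacle. To merge two parallel paths, one must know that they share both endpoints. This is a statement about at least three nodes, while GD-WL only ever relates two. We first show that the obstacle defeats SPD. Our **main contribution** is that RD overcomes it: GD-WL is a complete invariant for series-parallel graphs, at both the graph level and the node level. Moreover, no other structural distance can raise the treewidth bound. Table 1 summarizes the results.

**Table 1.** Does the test identify every node-labeled graph in the class? Costs are per iteration, for $n$ nodes and $m$ edges.

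| | 1-WL | SPD-WL | GD-WL | Best structural distance | 2-FWL |
|---|---|---|---|---|---|
| Outerplanar | ✗ | ✗ | ✓ | ✓ | ✓ |
| Treewidth ≤ 2 | ✗ | ✗ | ✓ | ✓ | ✓ |
| Treewidth ≤ 3 | ✗ | ✗ | ✗ | ✗ | not studied here |
| Planar | ✗ | ✗ | ✗ | ✗ | ✓ |
| Ref. Theorem | – | 3.1 | 3.2, 4.1 | 3.2, 4.1 | prior work |
| Time | $n+m$ | $n^2$ | $n^2$ | $n^2$ | $n^3$ |
| Stored colors | $n$ | $n$ | $n$ | $n$ | $n^2$ |

## 2 Preliminary

**Notations.** Multisets are written $\{\!\{\ \}\!\}$. Graphs $G=(V_G,E_G)$ are finite, simple and undirected. They may carry node labels, which isomorphisms must preserve. We write $\mathrm{dis}_G$ for SPD and $R_G$ for RD, the effective resistance when every edge is a unit resistor. Both are $\infty$ between different components.

**Definition 2.1 (Series-parallel graph).** A graph is *series-parallel* if it has treewidth at most two, or equivalently has no $K_4$ minor.

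We need two standard facts. The class is closed under minors, and each nonempty member has a node with at most two neighbors.

**Color refinement with distances.** Given a function $d_G$ on node pairs, start from the node labels and iterate
$$\chi_G^t(v)=\operatorname{hash}\big(\{\!\{(d_G(v,u),\chi_G^{t-1}(u)):u\in V_G\}\!\}\big),\tag{1}$$
where the hash is injective. *SPD-WL* uses $d_G=\mathrm{dis}_G$, and *GD-WL* uses $d_G=(\mathrm{dis}_G,R_G)$. To compare $G$ and $H$, we iterate until the joint partition of their nodes is stable and call the resulting colors $\chi_G,\chi_H$. The graphs are *distinguished* if their color multisets differ.

A *structural distance* is any isomorphism-invariant function of node pairs that ignores the labels. It need not be a metric or be efficiently computable.

**Problem setup.** We consider two requirements. *Firstly*, a test *identifies* $G$ if it distinguishes $G$ from every non-isomorphic graph. *Secondly*, it is *complete on* $G$ if, for every graph $H$, the equality $\chi_G(u)=\chi_H(v)$ implies that some isomorphism $G\to H$ maps $u$ to $v$. Completeness implies identification. With $H=G$, it also implies that the color classes are the automorphism orbits.

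## 3 Investigating the Limits of Distances via Treewidth

We begin with counterexamples. Their definitions and proofs are in Appendix B.1.

**SPD-WL.** A shortcut can hide from SPD whether two paths are parallel.

**Theorem 3.1.** *There are two non-isomorphic unlabeled series-parallel graphs on ten nodes, one of them outerplanar, that SPD-WL does not distinguish.*

**Arbitrary distances.** Beyond treewidth two, the limitation lies in the update rule (1) itself.

**Theorem 3.2.** *There are two non-isomorphic node-labeled graphs of treewidth three that (1) fails to distinguish for every structural distance. There is also such a pair of planar graphs. For GD-WL, both kinds of pairs exist without labels.*

## 4 Provable Completeness of GD-WL

Our main result shows that GD-WL reaches the treewidth limit set by Theorem 3.2.

**Theorem 4.1.** *Let $G$ be a series-parallel graph and $H$ an arbitrary graph, with GD-WL colors $\chi_G$ and $\chi_H$. Then:*

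- *for $u\in V_G$ and $v\in V_H$, we have $\chi_G(u)=\chi_H(v)$ if and only if some isomorphism $G\to H$ maps $u$ to $v$;*
- *the color multisets of $G$ and $H$ agree if and only if $G\simeq H$.*

The proof is in Appendix B.3. It uses SPD only to recognize edges. It also covers positive edge weights, read as conductances, when $d_G$ consists of the edge weight and RD.

**How can GD-WL recognize parallel paths?** RD is a squared Euclidean distance, so edges can be drawn as line segments. We eliminate a color class of nodes with at most two neighbors, and keep each eliminated node as a *probe* at its projection onto the remaining network. The key fact is that the ball whose diameter is an edge contains no third node (Lemma B.5). As a result, a probe lies on the same half of an edge as another exactly when a certain triangle inequality is tight. Tightness involves just one distance and two colors, so GD-WL can check it.

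**Corollary 4.2.** *GD-WL identifies all graphs of treewidth at most $k$ if and only if $k\le 2$. Its color multiset determines whether an arbitrary graph is series-parallel, and whether it is outerplanar.*

**Implications for Graph Transformers.** Zhang et al. (2023, Theorem 4.4) show that, on graphs of bounded size, Graphormer-GD matches GD-WL given suitable distance encodings and enough heads and layers. This yields the following.

**Corollary 4.3.** *For every $n$, some Graphormer-GD distinguishes each unlabeled series-parallel graph on at most $n$ nodes from every non-isomorphic graph on at most $n$ nodes.*

The theorem also transfers to the eigenspace projection test of Zhang et al. (2024) for the Laplacian $L$. Its pair features determine the entries of $I$, $L$, $L^\dagger$ and the projection onto $\ker L$. Its stable colors therefore satisfy the hypothesis of Theorem B.6.

## 5 Conclusion

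GD-WL was designed to find block cut trees, but on series-parallel graphs it determines the whole graph and its orbits. No structural distance extends this to all labeled graphs of treewidth three.

Several questions remain. *Firstly*, we do not know whether RD suffices without adjacency. On weighted graphs, RD alone can miss distinctions that adjacency makes (Flora et al., 2026). *Secondly*, our proof assumes exact distances and stable colors, so the precision and depth required are still to be determined. *Finally*, one could seek all minor-closed classes on which GD-WL is complete.

# Appendix

## A Further Discussions with Prior Works

**Identification by 2-FWL.** The closest result is that of Kiefer & Neuen (2022), who identify treewidth two by showing that pair colors detect separators of size two. Theorem 4.1 strengthens their identification result, since 2-FWL refines GD-WL (Zhang et al., 2023). García et al. (2026) treat planar graphs and, like us, position nodes by their hitting distributions. Their argument relies on pair colors, and by Theorem 3.2 its conclusion fails for GD-WL.

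**Rooted color refinement.** Coste et al. (2026) prove that 1-WL distinguishes connected rooted outerplanar graphs from one another. They show that this fails at treewidth two, and that it does not give orbits even for outerplanar graphs. Their proof also removes a whole color class of degree-two nodes at a time. They preserve stability using outerplanarity, whereas our reduction lemmas hold in arbitrary graphs.

**Specialized architectures.** Dimitrov et al. (2023) and Bause et al. (2025) obtain complete models for planar and outerplanar graphs, respectively, through preprocessing tailored to the class. We analyze GD-WL without modification.

**Geometry of resistance.** The simplex picture goes back to Fiedler; see Devriendt (2022). Elimination is classical Kron reduction (Dörfler & Bullo, 2013). Passing between RD and $L^\dagger$ inside color refinement, as in Lemma B.9, appears in Black et al. (2024).

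## B Proof of Theorems

### B.1 Counterexamples

We use the following criterion. Suppose the nodes of $G$ and $H$ are divided into kinds, with equally many of each kind in both graphs. Suppose also that the kind of $v$ determines its label and the multiset of pairs $(d(v,u),\text{kind of }u)$. By induction, every iterate of (1) is then a function of the kind, so the graphs are not distinguished.

**Example B.1.** Take a cycle $v_0v_1v_2v_3$. A *short* or *long ear* on an edge is a new path of length two or three, respectively, joining its ends. Both $G$ and $H$ have short ears on $v_0v_1$ and $v_2v_3$. In $G$ these same edges also have long ears. In $H$ the long ears are on $v_1v_2$ and $v_3v_0$.

*Proof of Theorem 3.1.* Both graphs are series-parallel. The graph $H$ is outerplanar, while $G$ has a $K_{2,3}$ minor. In both graphs the distances are as follows, so the criterion applies.

| From | To cycle nodes | To short-ear nodes | To long-ear nodes |
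|---|---|---|---|
| a cycle node | 0, 1, 1, 2 | 1, 2 | 1, 2, 2, 3 |
| a short-ear node | 1, 1, 2, 2 | 0, 3 | 2, 2, 3, 3 |
| a long-ear node | 1, 2, 2, 3 | 2, 3 | 0, 1, 3, 4 |

∎

**Example B.2.** Let $K_{3,6}$ have sides $\{a_i\}$ and $\{b_j\}$, each with its own label. Subdivide $a_ib_j$ by a node $s_{ij}$ with label $\sigma_j(i)$, where $\sigma_j$ is a permutation of $\{1,2,3\}$. In $G$, use all six permutations. In $H$, use each even permutation twice.

**Example B.3.** Take the octahedron with nodes $\pm e_1,\pm e_2,\pm e_3$, all labeled 0. Subdivide each edge $\{p,q\}$ by a node $p+q$. In $G$, label this node 1 if its two nonzero coordinates agree, and 2 otherwise. In $H$, exchange the labels 1 and 2.

*Proof of Theorem 3.2.* Example B.2 has treewidth three. Its graphs are non-isomorphic because only $H$ repeats a permutation. Example B.3 is planar. Its graphs are non-isomorphic because label 1 marks two triangles of the octahedron in $G$ and a hexagon in $H$.

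In each example, $G$ and $H$ share one unlabeled graph. A structural distance is constant on the orbits of node pairs under any group of its automorphisms. Taking labels as kinds, it therefore suffices to check the following: for each such orbit $O$, the labels of the nodes $u$ with $(v,u)\in O$ form a multiset that depends only on the label of $v$.

In Example B.2, use $S_3\times S_6$. An orbit specifies whether each node is an $a$, $b$ or $s$, and which indices coincide. In both graphs, each row $(s_{ij})_j$ contains every label twice and each column $(s_{ij})_i$ contains every label once. This fixes all the multisets.

In Example B.3, use the signed permutations of the coordinates. An orbit specifies which nodes are subdividing nodes, and their inner product. An original node sees two nodes of each label 1, 2 at each inner product $1,0,-1$. Among subdividing nodes, a subdividing node sees:

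- two of each label at each of the inner products $\pm1$;
- two of the opposite label at inner product $0$;
- one of its own label at each of $\pm2$.

All remaining counts concern nodes labeled 0 and do not depend on the labeling.

To remove the labels, attach $\ell$ leaves to every subdividing node of label $\ell$. This preserves treewidth, planarity and non-isomorphism. Give each leaf a kind recording its parent's label. For both SPD and RD, old distances are unchanged, and the distance from a leaf to any other node is one more than from its parent. The criterion still applies. ∎

### B.2 Properties of resistance distance

A *network* is a connected loopless multigraph on a vertex set $S$ with conductances $c_e>0$. Let $c(u,v)$ be the total conductance between $u$ and $v$. Neighbors are counted without multiplicity. With $L$ the Laplacian, define for $f\in\mathbb R^S$ of sum zero
$$\|f\|^2=f^\top L^\dagger f=\max_\varphi\,(2f^\top\varphi-\varphi^\top L\varphi).$$
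Identify each vertex with its unit vector. The vertices are then affinely independent points of a Euclidean space, and $R(u,v)=\|u-v\|^2$.

*Eliminating* a nonempty set $B\subsetneq S$ gives the network on $A=S\setminus B$ with Laplacian $L^\circ=L_{AA}-L_{AB}L_{BB}^{-1}L_{BA}$. Put $\Pi f=f_A-L_{AB}L_{BB}^{-1}f_B$. For a vertex $b$, the vector $\Pi b$ is the distribution of the first vertex of $A$ visited by the random walk from $b$. The next identity is standard.

**Lemma B.4.** *For $f$ of sum zero,*
$$\|f\|^2=\|\Pi f\|^2+f_B^\top L_{BB}^{-1}f_B,\tag{2}$$
*where $\|\Pi f\|$ may be computed in either network.*

*Proof.* Maximizing over $\varphi_B$ first leaves $f_B^\top L_{BB}^{-1}f_B+2(\Pi f)^\top\varphi_A-\varphi_A^\top L^\circ\varphi_A$. This proves (2) with the reduced norm. The case $f_B=0$ shows that the two norms agree. ∎

Let $h(p)=\min_{u\in S}\|p-u\|$. This function is 1-Lipschitz.

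**Lemma B.5.** *Let $a,\tilde a$ be adjacent, $\rho=R(a,\tilde a)$, and $p=(1-s)a+s\tilde a$ with $0\le s\le\frac12$. Then $h(p)=s\sqrt\rho$. The only nearest vertex to $p$ is $a$, except that $\tilde a$ is also nearest when $s=\frac12$.*

*Proof.* Let $u$ be a third vertex and $B=S\setminus\{u\}$. By (2), $\langle a-u,\tilde a-u\rangle=(L_{BB}^{-1})_{a\tilde a}$. This entry is positive, because the Neumann series for $L_{BB}^{-1}$ has nonnegative terms and the edge $a\tilde a$ contributes a positive one. Hence $u$ lies outside the closed ball with diameter $[a,\tilde a]$. That ball contains the closed ball of radius $s\sqrt\rho$ about $p$. ∎

### B.3 Proof of Theorem 4.1

Isomorphisms preserve GD-WL colors, so only the converse implications need proof. We establish a more general form.

**Theorem B.6.** *Let $G,H$ be graphs with positive conductances, with $G$ series-parallel. Let $\chi$ color their nodes so that $\chi(v)$ determines the multiset of triples $(\chi(w),c(v,w),R(v,w))$, where $w$ ranges over the graph containing $v$. If $u\in V_G$ and $v\in V_H$ have the same color, then some isomorphism preserving colors and conductances maps $u$ to $v$.*

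Stable GD-WL colors satisfy this hypothesis and determine the labels. Thus Theorem B.6 implies Theorem 4.1.

*Proof sketch.* We strengthen the statement by adding probes (B.3.1). We then show that colors determine everything around a vertex with at most two neighbors (B.3.2). Eliminating its color class therefore preserves stability (B.3.3). Induction gives an isomorphism of the reduced networks, which we lift (B.3.4). Disconnected graphs are handled last (B.3.5).

#### B.3.1 Probed networks

A *probed network* is a network with a finite set of *probes*. Each probe $z$ has a *position* $\mu_z$, which is a probability vector supported on one vertex or on two adjacent vertices. In the first case $z$ *sits at* that vertex, and in the second it *lies on* that pair. Vertices and probes are both called *points*. We put $\mu_v=v$ for vertices, and $D(x,y)=\|\mu_x-\mu_y\|^2$.

**Definition B.7 (Stability).** A coloring $\chi$ of the points of two probed networks is *stable* if the color of a point $x$ determines:

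- **(S1)** whether $x$ is a vertex, and $\{\!\{(\chi(v),\mu_x(v),D(x,v)):\mu_x(v)>0\}\!\}$;
- **(S2)** $\{\!\{(\chi(y),D(x,y)):y\text{ a point in the network of }x\}\!\}$;
- **(S3)** if $x$ is a vertex, $\{\!\{(\chi(v),c_e,R(x,v)):e=xv\text{ an edge}\}\!\}$.

Here and below, "determines" compares any two points of the same color, in the same network or not. Note that (S3) does not say which edges are parallel. For a probe lying on $\{u,v\}$, (S1) determines $R(u,v)$, since $D(x,v)=\mu_x(u)^2R(u,v)$.

An *isomorphism* of colored probed networks is a color-preserving bijection $f$ of points such that $c(fu,fv)=c(u,v)$ and $\mu_{fx}(fv)=\mu_x(v)$ for all vertices $u,v$ and points $x$.

**Theorem B.8.** *Let $\chi$ be stable on $N$ and $N'$, where the underlying simple graph of $N$ is series-parallel. If $x\in N$ and $x'\in N'$ have the same color, then some isomorphism maps $x$ to $x'$.*

From now on, $\chi$ is stable and the two networks share a color. By (S2), they have equally many points of each color.

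**Lemma B.9.** *The color of a vertex $v$ determines $\{\!\{(\chi(z),\mu_z(v)):z\text{ a probe},\ \mu_z(v)>0\}\!\}$.*

*Proof.* Work first in one network. Call a vector *class-constant* if it is constant on each color class of vertices. By (S3), $L$ preserves such vectors. With $\Gamma=L^\dagger$,
$$D(v,y)=\Gamma_{vv}-2(\Gamma\mu_y)_v+\mu_y^\top\Gamma\mu_y.$$
Sum this over all vertices $y$. By (S2) and $\Gamma\mathbf 1=0$, the diagonal of $\Gamma$ is class-constant.

Next, sum over the probes $y$ of one color $Y$, and put $m=\sum_y\mu_y$. We find that $\Gamma m$ is class-constant. So is $m$, since it differs from $L\Gamma m$ by a constant vector. The total of $m$ over a color class is fixed by (S1) and the number of $Y$-probes. Hence $\chi(v)$ determines $m(v)$ across both networks.

If a $Y$-probe can put only one positive weight on a vertex of color $\chi(v)$, then $m(v)$ gives the required count. Otherwise the possible weights are $t>\frac12$ and $1-t$. Let $\rho$ be the resistance of a pair carrying a $Y$-probe. By Lemma B.5, $\mu_y(v)=t$ holds exactly when $D(v,y)=(1-t)^2\rho$. Thus (S2) counts the probes of weight $t$, and $m(v)$ gives the number of weight $1-t$. ∎

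#### B.3.2 Vertices with at most two neighbors

Let $B$ be the color class, in both networks, of a vertex with one or two neighbors. The rest of this subsection and the next make no assumption on treewidth.

**Lemma B.10.** *The multiset $\{\!\{(\chi(a),c(b,a),R(b,a)):a\text{ a neighbor of }b\}\!\}$ is the same for all $b\in B$. Two neighbors of $b$ have equal resistance to $b$ if and only if they have equal conductance to $b$.*

*Proof.* For $b\in B$, put $d=\sum_a c(b,a)$ and $p_b=\sum_a c(b,a)\,a/d$. By (S3), $d$ does not depend on $b$. Eliminating $b$ alone gives
$$R(b,u)=1/d+\|p_b-u\|^2\qquad(u\ne b).\tag{3}$$
So (S2) determines the multiset of colors and distances from $p_b$ of the vertices other than $b$. Likewise, (S3) determines the multiset recording, for each edge at $b$, its conductance and the color and distance from $p_b$ of its far end.

Fix $b\in B$ with at most two neighbors, and let $b'\in B$. If $b$ has one neighbor, then all far ends at $b'$ are at distance zero from $p_{b'}$. They coincide, and we are done.

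Otherwise let $b$ have neighbors $a_1,a_2$ with conductances $w_1\ge w_2$, and let $\rho=R(a_1,a_2)$. Their distances from $p_b$ are $r_1=w_2\sqrt\rho/d$ and $r_2=w_1\sqrt\rho/d$. With (3), this proves the second assertion for $b$. The two neighbors become adjacent when $b$ is eliminated, so Lemma B.5 applies to $p_b$ in that reduced network.

- **Case $w_1=w_2$.** Exactly two vertices other than $b$ are at distance $r_1$ from $p_b$. The same holds for $b'$, with the same colors, and all edges at $b'$ end at these two vertices. The point $p_{b'}$ is a convex combination of them and is equidistant from them. It is therefore their midpoint, and both conductances equal $d/2$.

- **Case $w_1>w_2$.** Exactly one vertex other than $b$ is at distance $r_1$ from $p_b$. Hence edges at $b'$ of total conductance $w_1$ end at a single vertex $a_1'$. The other edges have total conductance $w_2$ and end on the sphere of radius $r_2$ about $p_{b'}$. The weighted mean $q$ of their far ends satisfies
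$$w_1(a_1'-p_{b'})+w_2(q-p_{b'})=0,$$
so $\|q-p_{b'}\|=w_1r_1/w_2=r_2$. A mean of points of a sphere, with positive weights, lies on the sphere only if the points coincide. Thus $b'$ has exactly one further neighbor, and the colors match by (S3). ∎

For adjacent $u,v$, define the *type* of the arc $(u,v)$ as
$$\tau(u,v)=\big(\chi(u),\ \chi(v),\ c(u,v),\ R(u,v),\ \{\!\{(\chi(z),\mu_z(u)):z\text{ lies on }\{u,v\}\}\!\}\big).$$
The last entry is the *load* of the arc. Clearly $\tau(u,v)$ determines $\tau(v,u)$. The next lemma is the key step.

**Lemma B.11.**

(a) *The multiset $\{\!\{\tau(b,a):a\text{ a neighbor of }b\}\!\}$ is the same for all $b\in B$.*

(b) *Let $x$ lie on $\{b,a\}$ with $b\in B$, and let $\chi(x')=\chi(x)$. Then $x'$ lies on a pair $\{b',a'\}$ with $\tau(b',a')=\tau(b,a)$ and $\mu_{x'}(b')=\mu_x(b)$.*

*Proof.* **Case 1: the pair $(\chi(a),R(b,a))$ tells the neighbors of $b$ apart.** This includes the case of one neighbor. For a probe $z$ on $\{b,a\}$, the pair is determined by $(\chi(z),\mu_z(b))$ through (S1). The probes counted by Lemma B.9 can therefore be assigned to their arcs. With Lemma B.10 this proves (a), and (b) follows from (a) and (S1).

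In the remaining cases, $b$ has two neighbors of equal color, each with conductance $d/2$. We prove (b) first.

**Case 2: the neighbors are outside $B$.** Then $L_{BB}=dI$. By (3), the resistance $\rho$ between the two neighbors is the same for all $b\in B$.

Let $x$ lie on $\{b,a\}$ and $y$ on $\{b_1,a_1\}$ in the same network, with $b,b_1\in B$. The weights $s=\mu_x(b)$ and $t=\mu_y(b_1)$ belong to $(0,1)$ and are determined by the colors. Eliminate $B$. In the reduced network, Lemma B.5 gives $h(\Pi\mu_x)=s\sqrt\rho/2$ and $h(\Pi\mu_y)=t\sqrt\rho/2$. Hence
$$\|\Pi\mu_x-\Pi\mu_y\|\ge|s-t|\sqrt\rho/2.$$
For $f=\mu_x-\mu_y$, the last term of (2) is $(s-t)^2/d$ if $b_1=b$, and $(s^2+t^2)/d$ otherwise. Therefore
$$D(x,y)\ge(s-t)^2(\rho/4+1/d).\tag{4}$$

The inequality is strict if $b_1\ne b$. It is also strict if $b_1=b$ and $a_1\ne a$, since the projected distance is then $(2-s-t)\sqrt\rho/2$. If both probes lie on the same pair, equality holds.

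So equality in (4) characterizes the probes lying on the same pair as $x$. By (S2), the color of $x$ determines their colors, and hence the load of $(b,a)$. This proves (b).

**Case 3: the neighbors are in $B$.** By connectivity, both networks are cycles, with the same length $n$ and the same uniform total conductance. The resistance across $j$ steps is proportional to $j(n-j)$, so it is smallest for adjacent vertices. Rescale the norm so that adjacent vertices are at distance 1.

Consider probes $x,y$ that lie on edges of one cycle. Let $s_x,s_y\le\frac12$ be their smaller weights, which their colors determine. Let $u$ and $v$ be nearest vertices to $\mu_x$ and $\mu_y$. We use two inequalities.

(i) *$\|\mu_x-\mu_y\|\ge|s_x-s_y|$, with equality exactly when both probes lie in one closed half of an edge.* Indeed, if $s_x\ge s_y$, then Lemma B.5 gives
$$s_x\le\|\mu_x-v\|\le\|\mu_x-\mu_y\|+s_y.$$
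Equality forces $v$ to be nearest to $\mu_x$ and $\mu_y\in[v,\mu_x]$. The converse is clear.

(ii) *If $u\neq v$, then $\|\mu_x-\mu_y\|\ge1-s_x-s_y$, with equality exactly when both probes lie on $\{u,v\}$.* Indeed,
$$1\le\|u-v\|\le s_x+\|\mu_x-\mu_y\|+s_y.$$
Equality puts both positions on the segment $[u,v]$. Again the converse is clear.

Suppose $s_x<\frac12$. By (i) and (S2), $\chi(x)$ determines the probes, by color, in the closed half-edge containing $x$. It remains to count the probes of each color $Y$ with $s_Y<\frac12$ in the other half.

Lemma B.9 counts the $Y$-probes whose nearest vertex is $u$. Those not already found lie on the other edge at $u$, at a distance from $x$ that depends only on $s_x$, $s_Y$ and $n$. We can therefore remove all $Y$-probes nearest to $u$ from the multiset (S2). Applying (ii) to the rest gives the required count. Thus $\chi(x)$ determines the load of its edge, oriented from $u$.

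Suppose $s_x=\frac12$. Then (i) determines the colors of all probes on the edge of $x$. If one of them has $s_y<\frac12$, apply the preceding argument to it and to a probe of its color on the edge of $x'$. Otherwise all are at the midpoint, and their colors determine the load. This proves (b).

**Part (a) in Cases 2 and 3.** Let $b,b'\in B$. By Lemma B.10, their arcs agree in everything but possibly the loads. By Lemma B.9, the union of the two loads is the same at $b$ and $b'$. If this union is empty, we are done.

Otherwise choose $x$ on a pair $\{b,a\}$, with $\mu_x(b)\ne\frac12$ if possible. Choose $x'$ of the same color on a pair $\{b',a'\}$ with $\mu_{x'}(b')=\mu_x(b)$. By (b), either $\tau(b,a)=\tau(b',a')$, or $\tau(b,a)=\tau(a',b')$ and $\mu_x(b)=\frac12$. In the latter situation $a'\in B$ and all the probes in the two unions are at midpoints, so $\tau(a',b')=\tau(b',a')$. Hence one pair of arcs has equal types. Subtracting its load from the unions handles the other pair. ∎

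#### B.3.3 The reduction step

Assume that some vertex lies outside $B$. Let $T$ be a component of the subgraph induced by $B$, and let $\partial T$ be its set of outside neighbors. By Lemma B.10 and connectivity, all such $T$ have the same one of three forms:

1. $T=\{b\}$, with one neighbor $a$;
2. $T=\{b\}$, on a path $a,b,\tilde a$ with $a\ne\tilde a$;
3. $T=\{b,\tilde b\}$, on a path $a,b,\tilde b,\tilde a$, where $a=\tilde a$ is allowed.

The *cell* $K(T)$ is the set of points whose position puts positive weight on $T$. Cells are disjoint. For $x\in K(T)$, the support of $\Pi\mu_x$ is exactly $\partial T$. By (S1), the color of a point determines whether it belongs to a cell.

A *cell isomorphism* is a color-preserving bijection $K(T)\cup\partial T\to K(T')\cup\partial T'$ that preserves positions, preserves $c$ on pairs meeting $T$, and preserves $R$ on $\partial T$. Such a map commutes with $\Pi$ and, by (2), preserves $D$.

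**Lemma B.12.** *If $x\in K(T)$ and $x'\in K(T')$ have the same color, then some cell isomorphism maps $x$ to $x'$.*

*Proof.* Choose two arcs of equal type, starting in $T$ and $T'$, on which $x$ and $x'$ have corresponding positions. Lemma B.11(a) provides them if $\mu_x$ is a vertex, and Lemma B.11(b) does otherwise. Their reverse arcs also have equal types. By (a), so do the remaining arcs at corresponding endpoints in $B$. This matches the two paths arc by arc.

In forms 2 and 3, $\Pi b=(1-t)a+t\tilde a$, where $t>0$ depends only on the conductances along the path. By (2),
$$R(b,a)=t^2R(a,\tilde a)+(L_{TT}^{-1})_{bb}.$$
Hence $R(a,\tilde a)$ is the same for both paths. In particular, the ends coincide in one path exactly when they coincide in the other, so the vertex map is a bijection.

Match the probes on edges using the loads, and those sitting at vertices of $T$ using Lemma B.9. Since $x$ and $x'$ have equal colors and corresponding positions, they can be matched to each other. ∎

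In particular, all cells are isomorphic. Define the reduced probed network $N^\circ$ as follows:

- Keep the vertices outside $B$ and the edges between them.
- For each $T$ with $|\partial T|=2$, add one edge on $\partial T$ with the series conductance $\gamma$ of the path through $T$.
- Turn the vertices of $B$ into probes, and give every point $x$ the position $\Pi\mu_x$.

The value $\gamma$ is the same for all $T$, and the resulting Laplacian is $L^\circ$. Define $N'^\circ$ in the same way, and write $D^\circ$ for the new squared distances.

**Lemma B.13.** *The coloring $\chi$ is stable on $N^\circ$ and $N'^\circ$.*

*Proof.* (S1) is unchanged for points outside cells. For points in cells it follows from Lemma B.12.

For (S2), put $q(x)=(\mu_x)_B^\top L_{BB}^{-1}(\mu_x)_B$. This is zero outside cells and is determined by $\chi(x)$ by Lemma B.12. The matrix $L_{BB}$ is block diagonal, so unless $x$ and $y$ share a cell, (2) gives
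$$D^\circ(x,y)=D(x,y)-q(x)-q(y).\tag{5}$$
By Lemma B.12, $\chi(x)$ also determines the multiset of triples $(\chi(y),D(x,y),D^\circ(x,y))$ over the points $y$ in the cell of $x$. Remove these entries from the old multiset (S2), transform the others by (5), and restore the removed entries with their new values. The result depends only on $\chi(x)$.

For (S3), the retained edges are covered by the old (S3). If there are new edges, they all have the same conductance, resistance and unordered pair of end colors. It remains to count them at a vertex $a\notin B$. There is one for each neighbor of $a$ in $B$, so their number is
$$\sum_{e=ab,\ b\in B}\frac{c_e}{c(a,b)}.$$
By Lemma B.10, $c(a,b)$ is a function of $R(a,b)$ on these edges. The old (S3) therefore determines the sum. ∎

#### B.3.4 Lifting the isomorphism

*Proof of Theorem B.8.* We induct on the number of vertices. If there is only one, any color-preserving bijection taking $x$ to $x'$ works. Otherwise $N$ has a vertex with one or two neighbors. Let $B$ be its color class.

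**If every vertex is in $B$,** the underlying simple graphs are both a single edge or both cycles of the same length. Choose arcs of equal type on which $x$ and $x'$ have corresponding positions, as in Lemma B.12. Repeatedly reversing arcs and applying Lemma B.11(a) matches all arcs in order. The loads and Lemma B.9 then match the probes, with $x\mapsto x'$.

**Otherwise,** the underlying simple graph of $N^\circ$ is a proper minor of that of $N$. By Lemma B.13, the induction hypothesis applies to $N^\circ$ and $N'^\circ$. Let $f:N^\circ\to N'^\circ$ be any isomorphism, and use it to identify their vertex sets. We show how to lift $f$, and then how to choose it so that $x\mapsto x'$.

Call two cells, from either network, *equivalent* if they have the same boundary and some cell isomorphism between them fixes it pointwise. In each cell choose an *anchor* point. If possible, choose it so that its projected position is not the midpoint of two vertices.

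*Claim. Let $y$ be the anchor of $K(T)$, and let $g$ be a cell isomorphism defined on $K(T)\cup\partial T$ with $\Pi\mu_{g(y)}=\Pi\mu_y$. Then $g$ can be redefined on $\partial T$ alone to give a cell isomorphism fixing $\partial T$ pointwise.*

Both boundaries equal the support of $\Pi\mu_y$. Since $g$ commutes with $\Pi$, it already fixes the boundary unless $\Pi\mu_y$ is a midpoint. In that case, by the choice of anchor, every point of the cell projects to the midpoint. Then $T=\{b\}$, its two conductances are equal, and all probes of the cell sit at $b$. If $g$ swaps the two boundary vertices, they have the same color, and undoing the swap leaves a cell isomorphism. This proves the claim.

Now consider all points with color $\chi(y)$ and projected position $\Pi\mu_y$. By Lemma B.12 and the claim, each belongs to a cell equivalent to $K(T)$. Conversely, every such cell contains the same positive number of these points. Since $f$ is an isomorphism, the two networks contain equally many of them. Hence every equivalence class contains equally many cells from $N$ and from $N'$.

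Match the cells within each class, using cell isomorphisms that fix the boundaries, and use $f$ on all points outside cells. The resulting bijection preserves colors, positions and all conductances on pairs meeting $B$. For vertices $u,v\notin B$,
$$c(u,v)=c^\circ(u,v)-\gamma\cdot\#\{T:\partial T=\{u,v\}\},$$
and both terms are preserved. We have obtained an isomorphism $N\to N'$.

If $x$ is in no cell, choose $f$ by induction with $f(x)=x'$. If $x$ is in a cell, take a cell isomorphism $g$ with $g(x)=x'$ from Lemma B.12. Choose $f$ by induction with $f(y)=g(y)$, where $y$ is the anchor of that cell. By the claim, $g$ can be made to fix the boundary, so we may include it in the matching. In both cases the lifted isomorphism maps $x$ to $x'$. ∎

#### B.3.5 The general case

*Proof of Theorem B.6.* Discarding entries with $R=\infty$ shows that $\chi$ is stable on any two components, viewed as networks without probes. By Theorem B.8, a component of $G$ is isomorphic to every component of $G$ or $H$ with which it shares a color. The isomorphism preserves colors, and it can map any given node to any node of the same color in the other component.

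Since $\chi(u)=\chi(v)$, the graphs $G$ and $H$ have the same color multiset. Each isomorphism type of colored component therefore occurs equally often in both. Match the components accordingly, pairing those of $u$ and $v$ by an isomorphism that maps $u$ to $v$. ∎
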